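# The Adjustment for Bandwidth Snooping under Sharp Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Armstrong and Kolesár (2018) gave a critical value that makes kernel-based confidence intervals valid simultaneously over a range of bandwidths. Their theorem requires a bounded outcome, a growth rate for the smallest effective sample size, and a rate of continuity for the design density and conditional moments. This paper removes all three requirements for local polynomial estimators with robust standard errors. The same critical value is asymptotically exact if the outcome's conditional tails are dominated by a variable with finite variance, the smallest effective sample size diverges, and the density, mean and variance are continuous at the point of interest. This follows from a general theorem that contains theirs and holds uniformly in the underlying distribution. When the ratio of the largest to the smallest bandwidth diverges, undersmoothing is also unnecessary. Counterexamples show that the two iterated logarithm rates that remain in the general theorem are sharp.

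## 1 Introduction

Researchers who use a kernel estimator rarely look at only one bandwidth. If the reported bandwidth is chosen after seeing the estimates, the conventional confidence interval can undercover. Armstrong and Kolesár (2018, henceforth AK) call this bandwidth snooping, and correct for it with a confidence band that is uniform in the bandwidth.

To fix ideas, let $\hat\theta(h)$ be a local linear regression discontinuity estimate at bandwidth $h$. Let $\theta(h)$ be its population counterpart and $\hat\sigma(h)/\sqrt{nh}$ its robust standard error. AK's Theorem 3.1 gives a critical value $c_{1-\alpha}(\overline h/\underline h,k)$, where $k$ is the equivalent kernel, such that
$$P\Big(\theta(h)\in\big[\hat\theta(h)\pm c_{1-\alpha}(\overline h/\underline h,k)\,\hat\sigma(h)/\sqrt{nh}\big]\text{ for all }h\in[\underline h,\overline h]\Big)\to1-\alpha. \tag{1}$$
They assume a bounded outcome, and conjecture that this could be traded for stronger restrictions on the bandwidths.

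Our main result is that no such trade is needed. In this example the conditions compare as follows.

| | AK | This paper |
|---|---|---|
| Outcome | bounded | tails dominated by a square-integrable variable |
| Smallest bandwidth | $n\underline h/[(\log\log n)(\log\log\log n)]^2\to\infty$ or stronger | $n\underline h\to\infty$ |
| Density, mean and variance at the cutoff | modulus of continuity $o(1/\log\log(1/h))$ | one-sided limits exist |
| Coverage of $\theta(0)$, with bias $O(h^\varrho)$ and $\overline h/\underline h\to\infty$ | $n\overline h^{2\varrho+1}=o(1/\log\log(\overline h/\underline h))$ | $n\overline h^{2\varrho+1}=o(\log\log(\overline h/\underline h))$ |

We also identify limits to such improvements. If $n\underline h$ does not diverge, the smallest window is empty with non-vanishing probability. Uniform integrability of the squared errors, which suffices at a single bandwidth, does not imply (1). Studentization matters too: with the true standard deviation in place of the robust standard error, finite variance is no longer enough.

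Section 2 gives the intuition, Section 3 states the results, and Section 4 applies them. Section 5 concludes, and the appendix contains the proofs.

### 1.1 Related literature

The critical value, and the observation that the limiting process is stationary in $\log h$, are due to AK. Ma and Yu (2022) obtain a snooping correction for an empirical likelihood ratio, assuming bounded conditional twelfth moments and smooth conditional means. General Gaussian approximations to suprema are developed by Chernozhukov, Chetverikov and Kato (2013, 2014). The recent treatment of studentized suprema by Imai (2026) assumes at least four moments.

For the uniform kernel and i.i.d. errors, the problem is essentially that of Darling and Erdős (1956). Einmahl (1989) found the necessary and sufficient moment condition for their theorem; see also Dierickx and Einmahl (2018). Csörgő, Szyszkowicz and Wang (2003) proved a self-normalized version that covers all finite-variance laws. These results concern unweighted sums of identically distributed terms. Here the weights and residuals vary with $h$, and the error distribution varies with the regressor. Theorem 3.2(a) shows that this heterogeneity can change the answer.

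Several of our tools are borrowed. The truncation goes back to Feller (1946) and Einmahl (1989). Deleting large terms from a self-normalized sum is standard, as in Griffin and Kuelbs (1989). Lindeberg's method with a smoothed maximum follows Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). The Gaussian step adapts the methods of Leadbetter, Lindgren and Rootzén (1983), and is related to Hüsler's (1990) work on locally stationary processes.

## 2 The argument in a simple case

This section is heuristic and is not used in the proofs. Take the uniform kernel and order the errors $\varepsilon_i$ by distance from the point of interest. The $t$-statistic is roughly
$$\sum_{i\le nh}\varepsilon_i\Big/\Big(\sum_{i\le nh}\varepsilon_i^2\Big)^{1/2}.$$
When $T=\log(\overline h/\underline h)$ is large, its maximum is near $u=\sqrt{2\log T}$ and fluctuates on the scale $1/u$. An approximation with error $o(1/u)$ at every $h$ therefore calls for iterated logarithm rates. Three observations let us do with less.

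First, the location of the maximum is spread evenly in $\log h$. Crude bounds suffice near the ends of the range, and elsewhere the effective sample size exceeds every power of $T$.

Second, a typical window contains no very large error, so the numerator behaves as though it had a truncated variance. The sum of squares estimates this truncated variance. The population variance overstates it.

Third, heteroskedasticity only changes the clock of the Brownian motion that approximates the numerator. If the clock's speed converges, however slowly, $T$ is multiplied by $1+o(1)$ and the maximum moves by $o(1/u)$. For other kernels the effect is not a time change, and we compare the Gaussian processes directly.

## 3 General setup and main result

Let $W_1,\dots,W_n$ be i.i.d. with law $P$, and let $X=X(W)\ge0$ be the distance from the point of interest. Write $Pg=Eg(W)$, $P[g;A]=P(g1_A)$ and $\|g\|^2=Pg^2$. The law $P$ and the functions of $W$ below may depend on $n$, while the kernel, the constants and the function $\omega$ may not. The results are thus uniform in $P$, an extension that AK anticipate under their conditions.

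By rescaling, we may assume that the kernel vanishes outside $[0,1]$ and that $\mathcal H_n=[\underline h,\overline h]\subset(0,1]$. Define
$$T=\log(\overline h/\underline h),\qquad u=\sqrt{2\log(T\vee e)},\qquad \mathcal I_n=[\underline he^{\sqrt T},\overline he^{-\sqrt T}].$$
Let $\mathbb H$ be the centered Gaussian process with $\operatorname{cov}(\mathbb H(h),\mathbb H(h'))=r(\log(h/h'))$, where
$$r(t)=e^{|t|/2}\int k(e^{|t|}x)k(x)\,dx\Big/\int k^2 .$$
AK's critical value $c_{1-\alpha}(\overline h/\underline h,k)$ is the $1-\alpha$ quantile of $\sup_{1\le h\le\overline h/\underline h}|\mathbb H(h)|$.

Put $t_n(h)=\sqrt{nh}(\hat\theta(h)-\theta(h))/\hat\sigma(h)$. Given influence functions $f_h$ with $Pf_h=0$, define
$$\mathbb T_n(h)=\frac{\sum_if_h(W_i)}{(\sum_if_h(W_i)^2)^{1/2}},\qquad \mathbb Z_n(h)=\frac{\sum_if_h(W_i)}{(nPf_h^2)^{1/2}},$$
with $0/0=0$.

**Assumption 3.1.** *Either (a) $t_n=\mathbb T_n+R_n$ or (b) $t_n=\mathbb Z_n+R_n$, where $\sup_{\mathcal H_n}|R_n|=o_P(u)$ and $\sup_{\mathcal I_n}|R_n|=o_P(1/u)$.*

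Robust standard errors lead to form (a). AK use form (b), with the bound $o_P(1/u)$ on all of $\mathcal H_n$.

For the next assumption, fix a small $x_0>0$ and let
$$\lambda(h)=\sqrt{\log\log(1/h)\,\log\log\log(1/h)} .$$

**Assumption 3.2.**

*(i) The kernel $k$ is bounded, $\int k^2>0$, and $r(t)=1-c_k|t|^\kappa+o(|t|^\kappa)$ as $t\to0$, for some $c_k>0$ and $\kappa\in(0,2]$.*

*(ii) For $h\in\mathcal H_n$, $|f_h|\le F1(X\le h)$ and $Pf_h^2\ge c_0h$, where $c_0>0$. The class $\{f_h\}$ is of VC type with envelope $F$, as defined in Appendix A.*

*(iii) We have $f_h=\psi\,k(X/h)+g_h$ with $|\psi|\le F$. There are a number $v$, bounded away from zero and infinity, and a function $\omega$ with $\omega(h)\to0$ as $h\to0$, such that*
$$\big|P[\psi^2;X\in I]-v|I|\big|\le\omega(h)|I|,\qquad \|g_h\|\le\omega(h)\sqrt h,$$
$$\|g_h-g_{h'}\|\le\omega(h)\sqrt h\,\big\{(\log(h/h'))^{\kappa/2}+1/\lambda(h)\big\} \tag{2}$$
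*for all $h,h'\in\mathcal H_n$ with $h/e\le h'\le h\le x_0$ and all intervals $I\subset[0,h]$.*

Part (i) holds for every nonzero kernel that is Lipschitz on $(0,1)$, with $\kappa=1$ if $k(1-)\ne0$ and $\kappa=2$ otherwise. Indeed, for $K(s)=e^{s/2}k(e^s)$, the quantity $1-r(t)$ is proportional to $\int(K(s+t)-K(s))^2ds$. This is asymptotic to $k(1-)^2|t|$ in the first case and to $t^2\int K'^2$ in the second. Part (iii) places no rate on $\omega$.

To describe the tails, let
$$Q(y)=\sup\frac{P(F>y,\,X\in I)}{|I|},\qquad \tau(y)=\sup\frac{P[F^2;F>y,\,X\in I]}{|I|}.$$
The suprema run over $n$ and over intervals $I\subset[0,1]$ that start at zero or lie in $[0,x_0]$. We consider two conditions:
$$\int_0^\infty yQ(y)\,dy<\infty, \tag{Q}$$
$$\tau(0)<\infty\quad\text{and}\quad\tau(y)\log\log y\to0\ \text{ as }y\to\infty. \tag{E}$$
Suppose $X$ has a bounded density. Then (Q) holds if the conditional tails of $F$ are dominated by those of one square-integrable variable, as in a location-scale model with bounded location and scale and finite error variance. Condition (E) is a conditional version of Einmahl's (1989) condition and needs no dominating variable. Each implies $\tau(0)<\infty$ and $\tau(y)\to0$.

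**Theorem 3.1.** *Let $\underline h\to0$ and $n\underline h\to\infty$, and let Assumption 3.2 hold. Suppose that Assumption 3.1(a) holds with at least one of (Q) and (E), or that Assumption 3.1(b) holds with both. Then*
$$\sup_x\Big|P\Big(\sup_{h\in\mathcal H_n}|t_n(h)|\le x\Big)-P\Big(\sup_{1\le h\le\overline h/\underline h}|\mathbb H(h)|\le x\Big)\Big|\to0. \tag{3}$$
*In particular, (1) holds.*

To recover AK's Theorem 3.1, take $f_h=\psi(W,h)k(X/h)$ and $\psi=\psi(W,0)1(X\le x_0)$ in their notation. As in their proof, their covering condition is applied to this product class. Their assumptions allow a constant $F$, so (Q) and (E) hold. They also give $|g_h|\le\ell(h)1(X\le h)$ with $\ell(h)\log\log(1/h)\to0$, whereas (2) needs only $\ell(h)\lambda(h)\to0$. Their extreme value critical value is an asymptotic quantile of the Gaussian supremum, so (3) covers it as well.

**Corollary 3.1.** *Suppose in addition that $|\theta(h)-\theta(0)|\le Ch^\varrho$ for some $\varrho>0$, that $\sup_{\mathcal H_n}1/\hat\sigma=O_P(1)$, and that $n\overline h^{2\varrho+1}=o(u^2)$. Then (1) holds with $\theta(0)$ in place of $\theta(h)$.*

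Indeed, the studentized bias is $o_P(u)$ on $\mathcal H_n$ and $o_P(ue^{-\sqrt T/2})=o_P(1/u)$ on $\mathcal I_n$, so it can be absorbed in $R_n$. When $\overline h/\underline h\to\infty$, the corollary allows $\overline h$ to have the mean squared error optimal order $n^{-1/(2\varrho+1)}$.

### 3.1 Sharpness of the conditions

In the next theorem $P$ does not depend on $n$, and $\pi_n$ denotes the probability in (1).

**Theorem 3.2.** *Let $X$ be uniform on $[0,1]$, $k=1_{[0,1]}$ and $\mathcal H_n=[n^{-1/2},n^{-1/4}]$.*

*(a) There is $c>0$ with the following property. For every sufficiently small $\alpha$, some $P$ satisfies Assumption 3.2 with $g_h=0$, $\tau(0)<\infty$ and $\tau(y)=O(1/\log\log y)$, and yet $t_n=\mathbb T_n$ gives*
$$\liminf\pi_n\le1-c/\log^4(1/\alpha)<1-\alpha .$$

*(b) Let $g_h=0$, let $\psi$ be independent of $X$ with mean zero and variance one, and let $F=|\psi|$. If $t_n=\mathbb T_n$, then $\pi_n\to1-\alpha$. If $t_n=\mathbb Z_n$, then $\pi_n\to1-\alpha$ if and only if (E) holds.*

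*(c) For every $a>0$ there is a uniformly bounded class satisfying Assumption 3.2, except that $2a$ replaces $\omega(h)$ in (2), for which $t_n=\mathbb Z_n$ gives $\limsup\pi_n\le(1-\alpha)^{\exp(a)}$.*

Parts (a) and (c) show that $o$ cannot be replaced by $O$ in (E) or in (2). Part (b) is the counterpart of Einmahl's necessity result for a range of bandwidths.

## 4 Application to regression discontinuity

Let $W=(Z,Y)$, where $Z$ is the running variable and $Y$ is a vector of outcomes. Put $X=|Z|$, and let $1_\pm$ indicate the two sides of the cutoff. For a kernel $k^*$ and $p(x)=(1,x,\dots,x^\nu)'$, define
$$\Gamma_\pm=h^{-1}P\big[1_\pm k^*(X/h)p(X/h)p(X/h)'\big],\qquad \Pi_\pm=h^{-1}P\big[1_\pm k^*(X/h)p(X/h)Y'\big].$$
The local polynomial coefficients are $B_\pm=\Gamma_\pm^{-1}\Pi_\pm$, with intercepts $\mu_\pm(h)=B_\pm'e_1$. The parameter is $\theta(h)=\Theta(\mu_+(h),\mu_-(h))$, where $\Theta$ is a difference in a sharp design and a ratio of differences in a fuzzy one. Its influence function is
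$$f_h=\sum_\pm1_\pm\,k^*(X/h)\,e_1'\Gamma_\pm^{-1}p(X/h)\;\nabla_\pm\Theta(\mu_+(h),\mu_-(h))'\{Y-B_\pm'p(X/h)\}.$$
Replacing $P$ by the empirical distribution gives $\hat\theta(h)$ and $\hat f_h$. The Eicker–Huber–White variance is $\hat\sigma^2(h)=(nh)^{-1}\sum_i\hat f_h(W_i)^2$.

Theorem B.1 in the appendix proves (1) for this estimator under the conditions listed in the introduction. AK's estimator of local average treatment effects is the case of a uniform kernel and $\nu=0$, with $Z$ the signed distance of the instrument from the nearer end of its support.

## 5 Conclusion

AK's tables can be used unchanged for unbounded outcomes and under mere continuity, provided that the smallest window contains a growing number of observations. With heavy tails, the robust standard error can give exact coverage where the true standard deviation does not. These statements are asymptotic, and we do not provide a rate for the coverage error.

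# Appendix

Constants $C,c>0$ may change from line to line, and inequalities are asserted for large $n$. "With high probability" means with probability tending to one. We rescale $f_h$ so that $v\int k^2=1$, and put
$$\phi_h=\frac{f_h}{\sqrt{nh}},\quad S(h)=\sum_i\phi_h(W_i),\quad V(h)=\sum_i\phi_h(W_i)^2,\quad \sigma(h)^2=EV(h)\in[c_0,\tau(0)].$$
Thus $\mathbb T_n=S/\sqrt V$ and $\mathbb Z_n=S/\sigma$.

## A Proof of Main Result

### A.1 Empirical process bounds

A class with envelope $\bar g$ is of *VC type* if, for every finitely supported probability measure $\mu$ and $0<\varepsilon\le1$, it is covered by $(C/\varepsilon)^C$ balls of radius $\varepsilon\|\bar g\|_{L^2(\mu)}$ in $L^2(\mu)$. Such a bound extends to every $\mu$ with $\bar g\in L^2(\mu)$. The property is preserved by sums, products and enlargement of the envelope, and it holds for bounded families that are monotone in their index. We also impose the usual separability: each $f_h$ is a pointwise limit of $f_{h_m}$, with $h_m\to h$ in a fixed countable set.

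For such a class let $\Xi=\sup_g|\sum_i(g(W_i)-Pg)|$. We use three known bounds.

**(I1)** $E\Xi^2\le CnP\bar g^2$ (van der Vaart and Wellner 1996, Theorem 2.14.1).

**(I2)** If $|g|\le b$ and $nPg^2\le\varsigma^2$ for all $g$, then $P(\Xi>2E\Xi+\varsigma\sqrt{2z}+3bz)\le e^{-z}$ for $z>0$. This needs no entropy condition (Bousquet 2002).

**(I3)** If $\bar g\le b$ and $nPg^2\le\varsigma^2\le nP\bar g^2$ for all $g$, then $E\Xi\le C(\varsigma\sqrt L+bL)$, where $L=\log(e\,nP\bar g^2/\varsigma^2)$ (Chernozhukov, Chetverikov and Kato 2014, Corollary 5.1).

For integers $0\le j\le T$, let $h_j=\overline he^{-j}$ and call $I_j=\mathcal H_n\cap(h_j/e,h_j]$ a *block*. Put
$$\xi_j=F1(X\le h_j)\sqrt{e/(nh_j)},\qquad \xi=\max_j\xi_j .$$
Then $nP\xi_j^2\le e\tau(0)$ and $nP\xi^2\le C(1+T)$. Summing a geometric series gives $\sum_j\xi_j\le C\xi$. The class $\{\phi_h:h\in I_j\}$ is of VC type with envelope $\xi_j$. The full class is of VC type with envelope $\xi$, because
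$$\phi_h=f_h\cdot\frac{1(X\le\overline h)}{\sqrt{n(X\vee\underline h)}}\cdot\min\Big\{1,\sqrt{(X\vee\underline h)/h}\Big\}.$$
Under (Q), monotonicity of $Q$ gives
$$nP(\xi>y)\le\sum_jnh_jQ\big(y\sqrt{nh_j/e}\big)\le\frac C{y^2}\int_{y\sqrt{n\underline h}/e}^\infty zQ(z)\,dz. \tag{4}$$
The right side is at most $C/y^2$, and tends to zero for each fixed $y>0$.

**Lemma A.1.** *We have $\sup_{\mathcal H_n}(\sigma^2-V)_+=o_P(1)$. If $T$ is bounded or (Q) holds, then $\sup_{\mathcal H_n}|V-\sigma^2|=o_P(1)$.*

*Proof.* For fixed $K$,
$$nP[\xi^4;F\le K]\le CK^2\sum_j(nh_j)^{-1}\to0 .$$
By (I1), the part of $V$ coming from $F\le K$ is uniformly within $o_P(1)$ of its mean. The rest is nonnegative with mean at most $\tau(K)$, and its supremum has mean at most $C(1+T)\tau(K)$. Letting $K\to\infty$ proves the first claim, and the second for bounded $T$.

Under (Q), fix $y>0$. By (4), with high probability no observation has $\xi>y$, and $nP[\xi^4;\xi\le y]\le Cy^2$. Also $nP[\phi_h^2;\xi>y]\le\tau(y\sqrt{n\underline h/e})\to0$. Apply (I1) to $\phi_h^21(\xi\le y)$ and let $y\downarrow0$. ∎

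From here through Section A.5, assume $T\to\infty$.

**Lemma A.2.** *With high probability, $\sup_{\mathcal H_n\setminus\mathcal I_n}|\mathbb T_n|\le0.9u$.*

*Proof.* There are $O(\log u)$ blocks with $nh_j\le u^6$. By (I1) and Lemma A.1, the supremum over them is $O_P(\sqrt{\log u})$.

Consider the $O(\sqrt T)$ other blocks that meet $\mathcal H_n\setminus\mathcal I_n$. Let $\delta=u^{-1}\vee(e\tau(u/2))^{1/4}$, which tends to zero. On these blocks $\xi_j>\delta/u$ implies $F>u/2$, so
$$nP[\xi_j^2;\xi_j>\delta/u]\le\delta^4 .$$
The number of observations with $\xi_j>\delta/u$ is binomial with mean at most $\delta^2u^2$. It exceeds $u^2/400$ with probability at most $(400e\delta^2)^{u^2/400}=o(1/T)$. Otherwise these observations contribute at most $u/20$ to $|\mathbb T_n|$, by Cauchy–Schwarz.

Since $P\phi_h=0$, the sum of the terms $\phi_h1(\xi_j\le\delta/u)$ has mean at most $\delta^3u$ in absolute value. Center this sum and divide by $\sigma(h)$. By (I1), and (I2) with $\varsigma=1$ and $z=0.3u^2$, its supremum over $I_j$ is at most
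$$C+\sqrt{0.6}\,u+C\delta u\le0.8u,$$
except with probability $T^{-0.6}$. A union bound and Lemma A.1 finish the proof. ∎

### A.2 Truncation

Set $b=u^{-12}$ if (Q) holds, and $b=T^{-2}$ otherwise. Let $A=\{\xi\le b\}$. By (4) in the first case and $nP\xi^2\le CT$ in the second,
$$nP[\xi^3;A]\le Cu^{-12}. \tag{5}$$

Let $P'=P(\cdot\mid A)$ and $B=\{i:W_i\notin A\}$. Put $W_i'=W_i$ for $i\notin B$, and let $W_i'$ be a fresh draw from $P'$ for $i\in B$. The $W_i'$ are i.i.d. with law $P'$ and independent of $\mathcal D=(B,(W_i)_{i\in B})$. Define
$$U(h)=\sum_i\big(\phi_h(W_i')-P'\phi_h\big),\qquad s(h)^2=\operatorname{var}U(h),\qquad D(h)=\sum_{i\in B}\phi_h(W_i)-nP[\phi_h;A^c].$$

**Lemma A.3.** *Uniformly in $h,h'\in\mathcal H_n$,*
$$S=U+D+O_P(u^{-12}),\qquad \sum_{i\notin B}\phi_h(W_i)^2=s(h)^2+O_P(u^{-12}),$$
$$\operatorname{cov}(U(h),U(h'))=nP[\phi_h\phi_{h'};A]+O(T^6/n).$$

*Proof.* Since $n\underline h\ge1\ge\overline h$, we have $n\ge e^T$. From $b\ge T^{-2}$ and $nP\xi^2\le CT$,
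$$nP(A^c)\le CT^5,\qquad |P'\phi_h|=\frac{|P[\phi_h;A^c]|}{P(A)}\le\frac{CT^3}n,\qquad P'\xi\le C\sqrt{T/n}.$$
These bounds give the covariance formula. They also show that $\zeta=\sum_{i\in B}\xi(W_i')$ has mean $O(T^6/\sqrt n)$. The first claim follows from the identity
$$S-U-D=nP(A^c)P'\phi_h-\sum_{i\in B}\phi_h(W_i'),$$
whose right side is at most $E\zeta+\zeta$ in absolute value.

For the second claim, (5) gives $nP'\xi^4\le Cu^{-24}$. By (I1), $\sum_i\phi_h(W_i')^2$ is uniformly within $O_P(u^{-12})$ of its mean, which is $s(h)^2+O(T^6/n)$. The terms with $i\in B$ contribute at most $\zeta^2$. ∎

We record two further facts. By (I1) and (I2),
$$P\Big(\sup_{I_j}|U|>C(1+\sqrt z+bz)\Big)\le e^{-z},\qquad\text{and hence}\qquad\sup_{\mathcal H_n}|U|=O_P(u). \tag{6}$$
Next, let $h\in\mathcal H_n$ with $h\ge\underline he^{\sqrt T}$. Since $\xi\le F\sqrt{e/(nX)}$, on $A^c\cap\{X>h/T\}$ we have $F>y_n:=b(e^{\sqrt T-1}/T)^{1/2}$. Therefore
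$$h^{-1}P[F^2;X\le h,\,A^c]\le\tau_n:=\tau(y_n)+\tau(0)/T. \tag{7}$$
We always have $\tau_n\to0$. Because $\log\log y_n\sim u^2/4$, condition (E) gives $\tau_n=o(u^{-2})$.

### A.3 Limit theorem for the Gaussian approximation

For $e^t\in\mathcal I_n$, let $G(t)$ be a separable centered Gaussian process with the covariance $\rho(t,t')$ of $U(e^t)/s(e^t)$. Put $d_n=\sqrt{2-2\rho}$ and $d=\sqrt{2-2r}$.

The function $r$ is continuous and $|r(t)|\le Ce^{-|t|/2}$. Also $|r(t)|<1$ for $t\ne0$, since $k$ and a proper dilation of $k$ have different essential supports. In particular $d(t)\asymp|t|^{\kappa/2}$ for $|t|\le1$.

**Lemma A.4.** *We have $s\to1$ uniformly on $\mathcal I_n$. Moreover, uniformly in $t,t'$:*

*(G1) $|\rho(t,t')|\le Ce^{-|t-t'|/2}$ and $\rho(t,t')=r(t-t')+o(1)$.*

*(G2) $d_n(t,t')=(1+o(1))\,d(t-t')+o\big(1/(u\sqrt{\log u})\big)$ for $|t-t'|\le1$.*

*(G3) For $0<\varepsilon\le1$, each interval of length one is covered by $(C/\varepsilon)^C$ balls of $d_n$-radius $\varepsilon$.*

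*Proof.* Put $K_h=h^{-1/2}k(\cdot/h)$ and
$$a_h=\psi K_h(X),\qquad \tilde a_h=h^{-1/2}f_h1_A=a_h+e_h,\qquad e_h=h^{-1/2}g_h1_A-a_h1_{A^c}.$$
By Lemma A.3, the covariance of $U$ is $\langle\tilde a_h,\tilde a_{h'}\rangle+O(T^6e^{-T})$. This error affects none of the claims.

On $\mathcal I_n$ we have $h\le e^{-\sqrt T}$, so $\omega(h)\to0$ uniformly and $\lambda(h)\ge cu\sqrt{\log u}$. For bounded $w$ vanishing outside $[0,h]$, Assumption 3.2(iii) gives
$$P[\psi^2w(X)]=v\int w+o(1)\int|w|. \tag{8}$$
If also $0\le w\le C/h$, the argument for (7) gives
$$P[\psi^2w(X);A^c]\le C/T+\tau(y_n)\int w. \tag{9}$$
Hence $\langle a_h,a_{h'}\rangle=r(\log(h/h'))+o(1)$ and $\|e_h\|=o(1)$. For $h'\le h$ we also have $|\langle\tilde a_h,\tilde a_{h'}\rangle|\le\tau(0)\sqrt{h'/h}$. This proves $s\to1$ and (G1). Since $d_n\le C\sqrt n\|\phi_h-\phi_{h'}\|_{L^2(P')}$, the VC property on blocks gives (G3).

For (G2), let $t=\log(h/h')\in[0,1]$ and $\eta=t^{\kappa/2}+1/(u\sqrt{\log u})$. By (8) and $\int K_h^2=\int K_{h'}^2$,
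$$\|a_h-a_{h'}\|=(1+o(1))d(t),\qquad \|a_h\|^2-\|a_{h'}\|^2=o(1)\int|K_h^2-K_{h'}^2|=o(\eta).$$
The two bounds on $g_h$, together with (9) for $w=(K_h-K_{h'})^2$, give $\|e_h-e_{h'}\|=o(\eta)$. Consequently
$$\|\tilde a_h-\tilde a_{h'}\|=d(t)+o(\eta),\qquad \|\tilde a_h\|^2-\|\tilde a_{h'}\|^2=\langle\tilde a_h-\tilde a_{h'},\tilde a_h+\tilde a_{h'}\rangle=o(\eta).$$
Now (G2) follows from the Hilbert space identity
$$\|x\|\,\|y\|\,\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|^2=\|x-y\|^2-(\|x\|-\|y\|)^2. \qquad∎$$

We use two classical results. Let $\mathbb X(t)=\mathbb H(e^t)$ and $\beta=u+(2/\kappa-1)(\log u)/u$. For a stationary Gaussian process whose correlation function is square integrable and has the expansion in Assumption 3.2(i), there is $\gamma>0$ such that
$$P\Big(\sup_{[0,T]}|\mathbb X|\le\beta+y/u\Big)\to\exp(-\gamma e^{-y}) \tag{10}$$
for every $y$ (Bickel and Rosenblatt 1973, Theorem A1 and Corollary A1). The limit is the same for an interval of length $T-2\sqrt T$, because this changes $\beta$ by $o(1/u)$.

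Second, take two centered Gaussian vectors with unit variances and correlations $\rho_{ij}$ and $r_{ij}$. Put $\bar\rho_{ij}=|\rho_{ij}|\vee|r_{ij}|$. Their probabilities of having all coordinates in $[-x,x]$ differ by at most
$$C\sum_{i<j}|\rho_{ij}-r_{ij}|\,(1-\bar\rho_{ij}^2)^{-1/2}\exp\{-x^2/(1+\bar\rho_{ij})\} \tag{11}$$
(Leadbetter, Lindgren and Rootzén 1983, Lemma 11.1.2).

**Theorem A.1.** *Fix $y$ and let $x=\beta+y/u$. Then $P(\sup|G|\le x)\to\exp(-\gamma e^{-y})$. For every interval $J$ of length at most one and every $z\ge0$,*
$$P\Big(\sup_J|G|>x-z/u\Big)\le C_y\,e^{3z}/T. \tag{12}$$

*Proof.* Note that $Tu^{2/\kappa-1}e^{-x^2/2}=O(1)$. Fix $a\in(0,1]$ and take a grid $(t_i)$ of mesh $q=au^{-2/\kappa}$, starting at the left end of the index interval.

*Comparison on the grid.* Apply (11) to $G$ and $\mathbb X$. Choose $t_*\in(0,1]$ with $r\ge1/2$ on $[0,t_*]$. For a pair at distance $t=lq\le t_*$, (G2) gives $|\rho-r|=o(t^\kappa)$ and $1-\bar\rho\ge ct^\kappa$. Since $1/(1+\bar\rho)\ge1/2+(1-\bar\rho)/4$, these pairs contribute at most
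$$o(1)\,\frac Tq\,\frac{e^{-x^2/2}}u\sum_{l\ge1}(la)^{\kappa/2}e^{-c(la)^\kappa}=o(1).$$
For the other pairs, (G1) gives $\bar\rho\le\rho_0<1$. Those at distance at most $10\log T$ contribute $T^{1-2/(1+\rho_0)+o(1)}\to0$. The rest have $\bar\rho\le CT^{-5}$ and contribute $O(T^{-3}u^C)$. Thus the two grid maxima have asymptotically the same probability of being at most $x$.

*Discretization.* On the cell starting at $t_i$, let
$$\Omega=\sup_t|G(t)-\rho(t,t_i)G(t_i)|.$$
Then $\Omega$ is independent of $G(t_i)$, and $|G|\le|G(t_i)|+\Omega$ on the cell. The process defining $\Omega$ vanishes at $t_i$ and has canonical metric at most $d_n$.

By (G2), $d_n(t,t')\le C|t-t'|^{\kappa/2}+\eta_n$ with $\eta_n=o(1/(u\sqrt{\log u}))$. The cell therefore has diameter at most $Cq^{\kappa/2}$, and its covering number at radius $\varepsilon\ge2\eta_n$ is at most $1+Cq\varepsilon^{-2/\kappa}$. Using (G3) at smaller radii, Dudley's entropy bound gives
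$$E\Omega\le Cq^{\kappa/2}+C\eta_n\sqrt{\log(1/\eta_n)}=(Ca^{\kappa/2}+o(1))/u .$$
By Borell's inequality, $P(u\Omega>z)\le C\exp(-cz^2/a^\kappa)$ for large $n$, with $C,c$ independent of $a$.

For standard normal $N$ and $w\ge0$, we have $P(x-w<|N|\le x)\le we^{-x^2/2+xw}$. Condition on $\Omega$ and sum over the cells. For fixed $\varepsilon>0$ this gives
$$P\Big(\max_i|G(t_i)|\le x,\ \sup|G|>x+\frac\varepsilon u\Big)\le\frac Ca\max_{\text{cells}}E\big[u\Omega e^{2u\Omega};u\Omega>\varepsilon\big]\le\frac Cae^{-c\varepsilon^2/a^\kappa}.$$
The same bound holds for $\mathbb X$. Combine these bounds with the grid comparison and (10), at the levels $x$ and $x-\varepsilon/u$. Letting $n\to\infty$, then $a\downarrow0$, then $\varepsilon\downarrow0$ proves the limit.

For (12), take $a=1$. For all $w\ge0$,
$$P(|N|>x-w)\le Cx^{-1}e^{-x^2/2+2xw},$$
by Mills' inequality if $w\le x/2$ and trivially otherwise. Apply this with $w=\Omega+z/u$ and sum over the $O(u^{2/\kappa})$ cells meeting $J$. ∎

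### A.4 Gaussian approximation

For each block meeting $\mathcal I_n$, let $M_j=\sup_{I_j\cap\mathcal I_n}|U|/s$, and let $\tilde M_j$ be the corresponding supremum of $|G|$.

**Lemma A.5.** *There is $\varepsilon_n\to0$ such that, for every set $\mathcal J$ of these blocks and all real $x$ and $z_j$,*
$$P\Big(\max_{\mathcal J}(M_j+z_j)\le x\Big)\le P\Big(\max_{\mathcal J}(\tilde M_j+z_j)\le x+\varepsilon_n/u\Big)+\varepsilon_n,$$
*and the same holds with $M_j$ and $\tilde M_j$ interchanged.*

*Proof.* In each $I_j\cap\mathcal I_n$ choose a $u^{-3}$-net of size at most $u^C$ for the metric $\sqrt n\|\phi_h-\phi_{h'}\|_{L^2(P')}$.

Apply (I3) under $P'$ to all differences $\phi_h-\phi_{h'}$ of length at most $\varsigma=u^{-3}$, with envelope $2\xi+n^{-1/2}\le3b$. Here $L\le Cu^2$, so the corresponding increments of $U$ are uniformly $O_P(u^{-2})$. Since $|s(h)-s(h')|\le u^{-3}$, (6) gives the same bound for $U/s$. Dudley's bound and (G3) give it for $G$. We may therefore replace all suprema by maxima over the nets.

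Including both signs, we now have a sum of $n$ independent centered vectors in $\mathbb R^p$, with $\log p\le Cu^2$. Let $\delta=u^{-2}$ and
$$\Psi(w)=\frac\delta{\log p}\log\sum_{l\le p}\exp\Big(\frac{(w_l+z_l)\log p}\delta\Big),$$
where $z_l$ is the shift for the block of coordinate $l$. Then $0\le\Psi(w)-\max_l(w_l+z_l)\le\delta$.

Take a fixed smooth nonincreasing $\chi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. The function $\chi((\Psi-x-\delta)/\delta)$ lies between the indicators that the shifted maximum is at most $x$ and at most $x+2\delta$. Direct differentiation shows that the absolute values of its third partial derivatives sum to at most $C\delta^{-3}\log^2p\le Cu^{10}$.

Replace the summands one at a time by Gaussian vectors with the same covariance. By (5), the third moments of the maximum norms of the original summands total $O(u^{-12})$. The Gaussian summands have coordinate variances $1/n$, so their total is $O(u^3/\sqrt n)$. Taylor's theorem bounds the overall change in expectation by
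$$Cu^{10}(u^{-12}+u^3/\sqrt n)\to0. \qquad∎$$

Let $M=\max_jM_j$. Theorem A.1 and Lemma A.5 give
$$P(M\le\beta+y/u)\to\exp(-\gamma e^{-y}). \tag{13}$$

### A.5 Restoring the large observations

**Lemma A.6.** *Under (Q) or (E), $\sup_{\mathcal I_n}|\mathbb T_n|=M+o_P(1/u)$. Under (Q),*
$$\sup_{\mathcal I_n}|\mathbb Z_n|=\sup_{\mathcal I_n}|U|/\sigma+o_P(1/u). \tag{14}$$

*Proof under (Q).* By (4),
$$nP[\xi;\xi>y]\le C/y,\qquad nP[\xi^2;b<\xi\le1]\le C\log u,$$
and with high probability no observation has $\xi>1$. On that event, $D$ differs by at most $C$ from the centered sum of $\phi_h1(b<\xi\le1)$. Thus (I1) gives $\sup|D|=O_P(\sqrt{\log u})$.

Let $\Delta_j=\sum_{i\in B}\xi_j(W_i)$, and call block $j$ *bad* if $\Delta_j+E\Delta_j>u^{-2}$. Since $\sum_jE\Delta_j\le C/b$, the expected number of bad blocks is $O(u^{14})$. They are determined by $\mathcal D$, and so are independent of $U$. By (6) with $z=u$, both $U$ and $S$ are uniformly $O_P(\sqrt u)$ on them. By Lemma A.1 and $M/u\to1$ in probability, they affect none of the suprema, with high probability.

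On the other blocks, $|D|\le u^{-2}$ and $\sum_{i\in B}\phi_h(W_i)^2\le u^{-4}$. Lemma A.3 gives $S=U+O_P(u^{-2})$ and $V=s^2+O_P(u^{-4})$ there. Both claims follow.

*Proof under (E).* For the lower bound, use $(W_i')$ alone to choose $\hat h\in\mathcal I_n$ at which $|U|/s\ge M-u^{-2}$. By independence and (7), both $D(\hat h)^2$ and $\sum_{i\in B}\phi_{\hat h}(W_i)^2$ have mean at most $\tau_n=o(u^{-2})$. Hence $|\mathbb T_n(\hat h)|=M+o_P(1/u)$.

For the upper bound, define $\delta\to0$ by $e\tau_n=\delta^4/u^2$. For blocks meeting $\mathcal I_n$, (7) gives $nP[\xi_j^2;A^c]\le\delta^4/u^2$. Let
$$B_j=\{i\in B:\xi_j(W_i)>\delta/u\},\qquad N_j=|B_j|.$$
Let $D_j$ be the supremum over $I_j$ of the absolute centered sum of $\phi_h1(A^c,\xi_j\le\delta/u)$. Then
$$EN_j\le\delta^2,\qquad nP[\xi_j;A^c,\xi_j>\delta/u]\le\delta^3/u,\qquad P\big(uD_j>C\delta(1+z)\big)\le e^{-z},$$
the last by (I1) and (I2). As $N_j$ is binomial, both $Ee^{12N_j}$ and $Ee^{12uD_j}$ tend to one uniformly in $j$. So the nonnegative, $\mathcal D$-measurable variables $w_j=2uD_j+2N_j$ satisfy $\max_jEe^{3w_j}\to1$. It follows that
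$$\max_jE[e^{3w_j};w_j>\varepsilon]\to0\qquad\text{for each }\varepsilon>0. \tag{15}$$

By Cauchy–Schwarz and Lemma A.3, with high probability and uniformly in $j$ and $h\in I_j\cap\mathcal I_n$,
$$\mathbb T_n(h)^2\le\frac{(\sum_{i\notin B_j}\phi_h(W_i))^2}{\sum_{i\notin B_j}\phi_h(W_i)^2}+N_j\le\big(M_j+2D_j+o_P(1/u)\big)^2+N_j .$$
Therefore either $|\mathbb T_n(h)|\le u/2$ or $|\mathbb T_n(h)|\le M_j+w_j/u+o_P(1/u)$.

Condition on $\mathcal D$, and apply Lemma A.5 and (12). For every fixed $y$, (15) gives
$$P\Big(\max_{j:\,w_j>\varepsilon}(M_j+w_j/u)>\beta+y/u\Big)\le\frac{C_y}T\sum_jE[e^{3w_j};w_j>\varepsilon]+o(1)\to0 .$$
Since $u(M-\beta)$ is tight, this maximum is below $M$ with high probability. The remaining blocks give at most $M+\varepsilon/u+o_P(1/u)$. Let $\varepsilon\downarrow0$. ∎

### A.6 Proof of Theorem 3.1

Passing to subsequences, we may assume $T\to T_\infty\in[0,\infty]$. On any compact subinterval of $(0,\infty)$, the process $\mathbb H$ has continuous paths and $\sup|\mathbb H|$ has a continuous distribution (Pitt and Tran 1979, Proposition 3.2). So (3) implies (1).

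Suppose $T_\infty<\infty$, so that $\overline h\to0$. By (8) and $\|g_h\|=o(\sqrt h)$, the covariance of $S(\underline he^{zT})$, $z\in[0,1]$, converges uniformly to $r(T_\infty(z-z'))$. The class is of VC type, $nP\xi^2=O(1)$, and for each $y>0$,
$$nP[\xi^2;\xi>y]\le C\tau\big(y\sqrt{n\underline h/e}\big)\to0 .$$
These are the covariance, entropy and Lindeberg conditions of van der Vaart and Wellner (1996, Theorem 2.11.1). The process therefore converges weakly to $\mathbb H(e^{zT_\infty})$ in the supremum norm. Lemma A.1 and Assumption 3.1 give $\sup|t_n-S|=o_P(1)$, and (3) follows from Pólya's theorem.

Suppose $T_\infty=\infty$. In case (a), Lemmas A.2 and A.6 and Assumption 3.1 give
$$\sup_{\mathcal H_n}|t_n|=M+o_P(1/u). \tag{16}$$
In case (b), Lemmas A.1 and A.2 bound $|\mathbb Z_n|$ by $(0.9+o_P(1))u$ outside $\mathcal I_n$. On $\mathcal I_n$, Lemma A.3 and (7) give $\sigma^2-s^2=o(u^{-2})$, so (14) again yields (16). Now (10), (13) and Pólya's theorem prove (3). ∎

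## B Regularity conditions for the application

**Theorem B.1.** *In the setting of Section 4, fix $P$ and suppose the following.*

*(i) The kernel $k^*$ is nonnegative and Lipschitz on $[0,1]$, zero elsewhere, and not identically zero.*

*(ii) Near zero, $Z$ has a density with one-sided limits $\pi_\pm\in(0,\infty)$. The conditional mean and variance of $Y$ have finite one-sided limits $\mu_\pm$ and $\Sigma_\pm$.*

*(iii) The function $\Theta$ has a Lipschitz gradient near $(\mu_+,\mu_-)$, and at that point $v=\sum_\pm\nabla_\pm\Theta'\Sigma_\pm\nabla_\pm\Theta/\pi_\pm>0$.*

*(iv) With suprema over $z$ near zero, either $\int_0^\infty y\sup_zP(|Y|>y\mid Z=z)\,dy<\infty$ or $\sup_zE[|Y|^21(|Y|>y)\mid Z=z]=o(1/\log\log y)$.*

*Let $\Gamma_0=\int pp'k^*$ and $k=e_1'\Gamma_0^{-1}p\,k^*$. There is $h_*>0$ such that (1) and (3) hold whenever $\underline h\to0$, $n\underline h\to\infty$ and $\overline h\le h_*$.*

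*Proof.* Put $k_l(x)=x^lk^*(x)$, and let $m(h)$ collect the entries of $\Gamma_\pm$ and $\Pi_\pm$. Each entry has the form $\int h^{-1}k_l(x/h)w(x)\,dx$, where $w$ has a limit at $0+$. Thus $m(h)$ has a limit $m(0)$.

Let $t=\log(h/h')\in[0,1]$. The function $h^{-1}k_l(\cdot/h)-h'^{-1}k_l(\cdot/h')$ has integral zero and $L^1$ norm at most $Ct$. Subtracting $w(0+)$ from $w$ gives
$$|m(h)-m(h')|=o(1)\,t\qquad\text{as }h\to0. \tag{17}$$

*Assumption 3.2.* Expanding $f_h$ gives a finite sum of terms
$$a(m(h))\,\tilde Y\,k_l(X/h). \tag{18}$$
Here $a$ is Lipschitz near $m(0)$, and $\tilde Y$ is $1_\pm$ or a coordinate of $1_\pm Y$. Each $k_l$ is a difference of bounded monotone functions. For small $h_*$, the class is therefore of VC type with envelope $F=C(1+|Y|)1(X\le h_*)$, and (iv) gives (Q) or (E). The normal equations give $Pf_h=0$.

At $m(0)$ we have $\Gamma_\pm=\pi_\pm\Gamma_0$ and $B_\pm=e_1\mu_\pm'$. Replacing $m(h)$ by $m(0)$ in (18) thus produces $\psi k(X/h)$, where
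$$\psi=1(X\le h_*)\sum_\pm1_\pm\nabla_\pm\Theta'(Y-\mu_\pm)/\pi_\pm .$$
The measure $P[\psi^2;X\in dx]$ has a density tending to $v$, and $\|g_h\|=o(\sqrt h)$. Hence $Pf_h^2/h\to v\int k^2>0$.

If $k^*(1)=0$, then $\kappa=2$ and each $k_l$ is Lipschitz on $[0,\infty)$. If $k^*(1)>0$, then $k(1)\ne0$ and $\kappa=1$. To see this, note that $e_1'\Gamma_0^{-1}p$ is orthogonal to all polynomials of degree below $\nu$ under the weight $xk^*(x)$. If it equaled $(1-x)q(x)$ for a polynomial $q$, we would have $\int(1-x)q^2xk^*=0$, which is impossible.

In both cases $\int(k_l(x/h)-k_l(x/h'))^2dx\le Cht^\kappa$. Together with (17) and (18), this gives $\|g_h-g_{h'}\|=o(\sqrt h)\,t^{\kappa/2}$, which proves (2).

*Assumption 3.1(a).* By (I1), $E\sup_{I_j}|\hat m-m|^2\le C/(nh_j)$. Also $\sum_j(nh_j)^{-c}\to0$ for every $c>0$. Markov's inequality, summed over blocks, gives uniformly on $\mathcal H_n$
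$$|\hat m-m|=o_P\big((nh)^{-2/5}\big),\qquad \frac1{nh}\sum_iF(W_i)^21(X_i\le h)=o_P\big((nh)^{1/10}\big).$$
The parameter is a function of $m$ with Lipschitz gradient, and the linear term in its expansion is $(nh)^{-1}\sum_if_h(W_i)$. Hence
$$\sqrt{nh}(\hat\theta-\theta)=S+o_P\big((nh)^{-3/10}\big),\qquad S=o_P\big((nh)^{1/10}\big).$$
By (18), $|\hat f_h-f_h|\le C|\hat m-m|F1(X\le h)$ with high probability. The triangle inequality gives $|\hat\sigma-\sqrt V|=o_P((nh)^{-7/20})$. By Lemma A.1, $V\ge c$ on $\mathcal H_n$ with high probability. Therefore
$$t_n-\mathbb T_n=o_P\big((nh)^{-1/4}\big)$$
uniformly. This is $o_P(1)$ on $\mathcal H_n$ and $o_P(e^{-\sqrt T/4})=o_P(1/u)$ on $\mathcal I_n$, so Theorem 3.1 applies. ∎

## C Proof of Theorem 3.2

Here $u^2\sim2\log\log n$. By (10), the critical value is $\beta+(y_\alpha+o(1))/u$, where $\exp(-\gamma e^{-y_\alpha})=1-\alpha$. By (I1) applied blockwise, $\#\{i:X_i\le x\}/(nx)\to1$ in probability, uniformly on $\mathcal H_n$.

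**Part (a).** Let $a=y_\alpha$. For small $\alpha$ we have $3\le a\le C\log(1/\alpha)$. We work along $n=2^{4^m}$, for which the ranges $\mathcal H_n$ are disjoint.

Let $\psi=\varepsilon+\eta$ and $F=|\psi|$, where $\varepsilon$ is standard normal and independent of $(X,\eta)$. Given $X=x\in\mathcal H_n$, let
$$\eta=\frac au\sqrt{nx}\Big(\frac1{nx}-J\Big),\qquad J\sim\operatorname{Bernoulli}\Big(\frac1{nx}\Big).$$
Outside these ranges put $\eta=0$. On $\mathcal H_n$, $\eta$ has conditional mean zero and conditional variance at most $a^2/u^2$, and $|\eta|\le a\sqrt n$. So Assumption 3.2 holds, $\tau(0)<\infty$, and $\tau(y)=O(1/\log\log y)$.

Let $Z_0(h)=(nh)^{-1/2}\sum_i\varepsilon_i1(X_i\le h)$. Using $|Z_0|$ alone, choose $\hat h\in\mathcal I_n$ within $u^{-2}$ of maximizing it. By Theorem 3.1 for the range $\mathcal I_n$ and symmetry,
$$P(Z_0(\hat h)>\beta)\to p_0:=(1-e^{-\gamma})/2 .$$

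Condition on all $(X_i,\varepsilon_i)$. The probability that $J_i=0$ for every $X_i\in(\hat h/a^4,\hat h]$ converges in probability to
$$\exp\Big(-\int_{\hat h/a^4}^{\hat h}\frac{dx}x\Big)=a^{-4}.$$
On this event, these observations contribute $(2a-2/a+o_P(1))/u$ to $(n\hat h)^{-1/2}\sum\eta_i$, and $o_P(u^{-2})$ to $(n\hat h)^{-1}\sum\eta_i^2$.

The observations with $X_i\le\hat h/a^4$ are conditionally independent of that event. Their contribution to the first sum has second moment at most $(1+o_P(1))/(au)^2$, and their contribution to the second has mean at most the same. With conditional probability at least $1/2$, these contributions are at most $1/u$ and $1/u^2$ in absolute value.

Finally, summing over $X_i\le\hat h$, we have $(n\hat h)^{-1}\sum\varepsilon_i^2=1+o_P(u^{-2})$ by (I1), and $(n\hat h)^{-1}\sum\varepsilon_i\eta_i=o_P(u^{-2})$ by the conditional Chebyshev inequality. Thus, with probability at least $p_0a^{-4}/2-o(1)$,
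$$\mathbb T_n(\hat h)\ge\frac{\beta+(2a-2/a-1-o(1))/u}{\sqrt{1+(1+o(1))/u^2}}\ge\beta+\frac{2a-2/a-3/2-o(1)}u .$$
For $a\ge3$ this exceeds the critical value.

**Part (b).** Condition (Q) holds, so only the necessity of (E) remains. If (E) fails, there are $c>0$ and $y_m\to\infty$ with $\tau(y_m)\ge c/\log\log y_m$. Take $n=\lfloor y_m^2\rfloor$.

On $A\cap\{X\le\overline h\}$ we have $|\psi|\le b\sqrt n\le y_m$. Lemma A.3 then gives $s^2\le1-(2c-o(1))/u^2$, while $\sigma=1$. By (14) and Lemmas A.1 and A.2,
$$\sup_{\mathcal H_n}|\mathbb Z_n|\le M-c/u+o_P(1/u).$$
Along this subsequence, (13) gives $\liminf\pi_n\ge(1-\alpha)^{\exp(-c)}>1-\alpha$.

**Part (c).** Let $\varepsilon_0,\varepsilon_1,\dots$ be independent random signs, independent of $X$. Let $E_1,E_2,\dots$ be disjoint countable dense subsets of $(0,1)$. Set $j(h)=j$ if $h\in E_j$ and $j\le\lambda(h)$, and $j(h)=1$ otherwise. For small $h$ define
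$$f_h=\big(\varepsilon_0+a\varepsilon_{j(h)}/\lambda(h)\big)1(X\le h).$$
The functions $a\varepsilon_{j(h)}/\lambda(h)$ that exceed $\delta$ in size have $j(h)\le a/\delta$. Their family therefore has supremum-norm covering numbers $O(\delta^{-2})$, and $\{f_h\}$ is of VC type. With $\psi=\varepsilon_0$ we have $\|g_h\|=a\sqrt h/\lambda(h)$, which gives the stated form of Assumption 3.2.

Let $Z_j(h)=(nh)^{-1/2}\sum_i\varepsilon_{ij}1(X_i\le h)$. Using $Z_0$ alone, choose $\hat h\in[\underline h,\overline h)$ within $u^{-2}$ of maximizing $|Z_0|$. Given all $(X_i,\varepsilon_{i0})$, the variables $Z_j(\hat h)$, $j\ge1$, are i.i.d. By the Berry–Esseen theorem, their distribution function is within $O_P(n^{-1/4})$ of a centered normal one with variance $1+o_P(1)$. So with high probability some $1\le j\le u$ has
$$\operatorname{sign}(Z_0(\hat h))\,Z_j(\hat h)\ge\sqrt{\log u}.$$
Let $h\downarrow\hat h$ through $E_j$. The processes are right-continuous, $\lambda(h)\sim u\sqrt{\log u}$ uniformly on $\mathcal H_n$, and $\sigma^2=1+o(u^{-2})$. Hence
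$$\sup_{\mathcal H_n}|\mathbb Z_n|\ge\sup_{\mathcal H_n}|Z_0|+a/u+o_P(1/u).$$
Applying Theorem 3.1 and (10) to $Z_0$ gives $\limsup\pi_n\le(1-\alpha)^{\exp(a)}$. ∎
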